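# What a Tuner Gains by Accelerating Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure a tuner's transient × steady-state compromise by the product of $\mathcal T$, the prediction-error energy after a parameter jump, and $\mathcal S$, the prediction variance due to unit white noise. Take $n$ parameters and a well-conditioned, unit-norm regressor that fills the frequency band $[-B,B]$. For every constant-gain gradient tuner the product is at least of order $n$. The accelerating tuner of Pait and Atkinson, judged by its modified error, reduces it to order $1+nB/(B+\mathcal S)$. No linear tuner that does not amplify noise energy improves on this by more than a constant factor, whatever its complexity. In random-walk tracking at fixed bandwidth, drift and noise levels, the mean-square prediction error falls from order $n^{1/2}$ to $n^{1/3}$. This exponent is optimal even among nonlinear tuners with incremental gain at most one.

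## 1 Transient and Steady State

A tuner receives a regressor $x(t)\in\mathbb R^n$ and a measurement
$$y=x^\top p+w,$$
and forms a prediction $\hat y$ of $x^\top p$. It should recover quickly when the parameters $p$ change, and it should pass little of the noise $w$. Pait and Atkinson [1] conjectured that assigning the second derivative of the parameter estimate reconciles these demands better than assigning the first. They did not fix a measure of the compromise. We use one built from error energy and noise variance, and ask how large the improvement is and whether a more elaborate tuner could enlarge it.

A *linear tuner* is any rule
$$\hat y(t)=\int_0^t k(t,s)\,y(s)\,ds$$
with $k$ square integrable on bounded sets. The kernel may depend in any way on the whole regressor, including its future, and no finite-dimensional realization is required. The tuner has *unit gain* if $\int_0^L\hat y^2\le\int_0^Ly^2$ for all $L$ and all square-integrable $y$.

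If $w=0$ and $p$ jumps from $0$ to $v$ at time $\tau$, the error $e=\hat y-x^\top p$ equals $-g(t,\tau)^\top v$ for $t\ge\tau$, where
$$g(t,\tau)=x(t)-\int_\tau^t k(t,s)\,x(s)\,ds .$$
If $w$ is white with intensity $\sigma_w^2$, the variance of $e(t)$ is $\sigma_w^2\int_0^tk(t,s)^2ds$. Accordingly we put
$$\mathcal T_L=\frac1L\int_0^L\!\!\int_\tau^L|g(t,\tau)|^2\,dt\,d\tau,\qquad \mathcal S_L=\frac1L\int_0^L\!\!\int_0^tk(t,s)^2\,ds\,dt,$$
and call $\mathcal T$ and $\mathcal S$ their upper limits as $L\to\infty$. Thus $\mathcal T$ is the error energy after a jump, summed over $n$ orthonormal directions and averaged over the jump time. We consider only tuners for which both numbers are finite.

**Assumptions on the Regressor:** Throughout, $x$ is deterministic and continuous on $\mathbb R$, and $|x(t)|=1$ unless we say otherwise. It is *band-limited* to $B>0$ if its components extend to entire functions of exponential type at most $B$. It is *persistently exciting* with constants $\kappa\ge1$ and $\ell>0$ if
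$$\frac1{\kappa n}I\le\frac1\ell\int_t^{t+\ell}xx^\top\le\frac\kappa nI\qquad\text{for all }t. \tag{1}$$
It *fills its band* if both properties hold with $\ell\le\kappa\pi n/B$, so that all $n$ directions are excited within $\kappa n$ Nyquist intervals. Equally spaced sinusoids do this with $\kappa=1$; see §5.

Consider first the gradient, or velocity, tuner
$$\dot{\hat p}=Mx(y-\hat y),\qquad \hat y=x^\top\hat p,$$
with $M$ constant, symmetric and positive definite. Let $\phi$ be the transition matrix of $-Mxx^\top$. Then $g(t,\tau)^\top=x(t)^\top\phi(t,\tau)$ and $k(t,s)=x(t)^\top\phi(t,s)Mx(s)$. As in [1], both squares are exact derivatives:
$$\int_\tau^L|g|^2dt=\tfrac12\operatorname{tr}\bigl(M^{-1}-\phi(L,\tau)^\top M^{-1}\phi(L,\tau)\bigr),$$
$$\int_0^tk^2ds=\tfrac12x(t)^\top\bigl(M-\phi(t,0)M\phi(t,0)^\top\bigr)x(t).$$
Under (1), $\phi(t,\tau)$ decays exponentially in $t-\tau$, uniformly in $\tau$ [2]. Hence $\mathcal T=\frac12\operatorname{tr}M^{-1}$ and $\mathcal S\ge\operatorname{tr}M/(2\kappa n)$. Since $\operatorname{tr}M\operatorname{tr}M^{-1}\ge n^2$, every velocity tuner has
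$$4\,\mathcal T\mathcal S\ge n/\kappa. \tag{2}$$

Now let $\mathcal T_*(\gamma)$ be the infimum of $\mathcal T$ over unit-gain linear tuners with $\mathcal S\le\gamma$. Our main result is that, for every band-filling regressor and every $\gamma>0$,
$$\boxed{\ \frac1{21\kappa^3}\Bigl(1+\frac{nB}{B+\gamma}\Bigr)\ \le\ 4\gamma\,\mathcal T_*(\gamma)\ \le\ 100\Bigl(1+\frac{nB}{B+\gamma}\Bigr),\ } \tag{3}$$
and that the accelerating tuner, with its $2n$ integrators, meets the upper bound.

We prove the upper bound in §2 and the lower bound in §3. Drifting parameters and nonlinear tuners are treated in §4. An example and a discussion of earlier work follow.

## 2 Performance of the Accelerating Tuner

In the general tuner of [1] take the scalar gains $m_1=2B\gamma$, $m_2=1/(2\gamma)$ and $m_3=1/(4B^2\gamma)$. They give $4m_1^2m_2m_3=2$, so the stability condition of [1] holds. The tuner reads
$$\boxed{\ \ddot{\hat p}=-2B\bigl(\dot{\hat p}+\gamma x(\hat y-y)\bigr),\qquad \hat y=x^\top\bigl(\hat p+\dot{\hat p}/B\bigr).\ } \tag{4}$$
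For constant $p$ and $q=\hat p-p$, its prediction error $e=x^\top(q+\dot q/B)$ is the modified error of [1].

Put $h=\dot q/(2B)$, $u=q+h$ and $\xi=(u,h)$. Then
$$\dot u=-\gamma x(e-w),\qquad \dot h=-2Bh-\gamma x(e-w),\qquad e=x^\top(u+h), \tag{5}$$
and
$$\tfrac12\tfrac d{dt}|\xi|^2=-2B|h|^2-\gamma e(e-w). \tag{6}$$
With $p=0$ and $\xi(0)=0$, integration gives $\int_0^L\hat y^2\le\int_0^L\hat yy$, so the tuner has unit gain. With $w=0$, it gives
$$\gamma\|e\|^2+2B\|h\|^2\le\tfrac12|\xi(0)|^2, \tag{7}$$
where $\|\cdot\|$ is the $\mathcal L^2$ norm on $[0,\infty)$.

Inequality (7) allows an error energy of order $1/\gamma$ in each direction, as for the velocity tuner. The improvement comes from its second term, which bounds $\|\dot q\|$ independently of $\gamma$. For the rest of this section $x$ is band-limited to $B$. No excitation is assumed.

**Slow Variation:** We use Bernstein's interpolation formula [3, §11.3]. If $f$ is entire of exponential type at most $a$ and bounded on $\mathbb R$, then
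$$f'(0)=\frac{4a}{\pi^2}\sum_{j\in\mathbb Z}\frac{(-1)^j}{(2j+1)^2}\,f\Bigl(\frac{(2j+1)\pi}{2a}\Bigr).$$
The absolute values of the coefficients sum to $a$. In particular $|\dot x|\le B$.

Apply the formula with $a=2B$ to $f(s)=x(t+s)\sin(Bs)/(Bs)$. At the nodes $s_j=(2j+1)\pi/(4B)$ we have $|\sin Bs_j|=1/\sqrt2$. Therefore
$$\dot x(t)=\sum_jc_j\,x(t+s_j),\qquad \sum_j|c_j|\le2B,\qquad \sum_j|c_js_j|=\sqrt2 .$$
For any locally absolutely continuous $q:\mathbb R\to\mathbb R^n$ it follows that
$$\dot x(t)^\top q(t)=\sum_jc_j\Bigl[(x^\top q)(t+s_j)+x(t+s_j)^\top\bigl(q(t)-q(t+s_j)\bigr)\Bigr].$$
Take $\mathcal L^2$ norms on the whole line and use $\|q(\cdot+s)-q\|_{\mathbb R}\le|s|\,\|\dot q\|_{\mathbb R}$. The result is
$$\|\dot x^\top q\|_{\mathbb R}\le2B\,\|x^\top q\|_{\mathbb R}+\sqrt2\,\|\dot q\|_{\mathbb R}, \tag{8}$$
with constants independent of $n$.

**Transient:** Let $w=0$ and $|\xi(0)|=1$, and suppose first that $\gamma\ge B$. From (7), $\|h\|^2\le1/(4B)$ and $\|\dot q\|^2\le B$. Since $x^\top q=e-2x^\top h$, Cauchy–Schwarz and (7) give
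$$\|x^\top q\|^2\le(\|e\|+2\|h\|)^2\le\frac12\Bigl(\frac1\gamma+\frac2B\Bigr)\le\frac3{2B}.$$
Extend $q$ to negative times as $q(0)e^{Bt}$. Because $|q(0)|^2\le2$, this adds at most $1/B$ to $\|x^\top q\|^2$ and at most $B$ to $\|\dot q\|^2$. So (8) yields
$$\|\dot x^\top q\|\le(\sqrt{10}+2)\sqrt B .$$

Differentiating $e$ along (5) gives
$$\dot e=-2\gamma e+\dot x^\top q+2(\dot x-Bx)^\top h .$$
As $\dot x\perp x$, we have $|\dot x-Bx|\le\sqrt2B$, and the last term has norm at most $\sqrt{2B}$. Thus $e$ is the output of the filter $1/(s+2\gamma)$, driven by a signal of norm at most $(\sqrt{10}+2+\sqrt2)\sqrt B<7\sqrt B$. By homogeneity, for every initial state,
$$\|e\|\le\frac{|e(0)|}{2\sqrt\gamma}+\frac{7\sqrt B}{2\gamma}\,|\xi(0)|. \tag{9}$$
For $\gamma<B$, (9) follows directly from (7).

A jump $v$ at time $\tau$ produces $\xi(\tau)=(-v,0)$ and $e(\tau)=-x(\tau)^\top v$. The first term of (9) therefore involves only one of the $n$ directions. Summing over an orthonormal basis with Minkowski's inequality, we obtain for every $\tau$
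$$\Bigl(\int_\tau^\infty|g(t,\tau)|^2dt\Bigr)^{1/2}\le\frac1{2\sqrt\gamma}+\frac{7\sqrt{nB}}{2\gamma}.$$
By (7), the integral is also at most $n/(2\gamma)$.

**Steady State:** With $\bar x=(x,x)$, system (5) is
$$\dot\xi=-A\xi+\gamma\bar xw,\qquad A=\operatorname{diag}(0,2BI)+\gamma\bar x\bar x^\top .$$
Let $\Phi$ be its transition matrix, and fix $t$ and $\zeta_0$. Since $A$ is symmetric, $\zeta(r)=\Phi(t,t-r)^\top\zeta_0$ solves the noise-free system for the reversed regressor $x(t-r)$. That regressor is again band-limited and of unit norm. If $e'$ denotes the error of this solution, then
$$\operatorname{Var}\bigl(\zeta_0^\top\xi(t)\bigr)=\sigma_w^2\gamma^2\int_0^te'(r)^2dr .$$

For $\zeta_0=\bar x(t)$, inequality (7) gives $\operatorname{Var}e(t)\le\gamma\sigma_w^2$. For $\zeta_0=(v,-v)$ with $|v|=1$, we have $\zeta_0^\top\xi=v^\top q$ and $e'(0)=0$. The variance is then at most $\gamma\sigma_w^2$ by (7), and at most $\frac{49}2B\sigma_w^2$ by (9). We have proved:

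**Theorem 1.** *For every unit-norm regressor band-limited to $B$ and every $\gamma>0$, tuner (4) has unit gain and satisfies*
$$\mathcal S\le\gamma,\qquad 4\gamma\,\mathcal T\le\min\Bigl\{2n,\ \bigl(1+7\sqrt{nB/\gamma}\bigr)^2\Bigr\}.$$
*For constant $p$ and a deterministic initial state, $\operatorname{Cov}\hat p(t)\le\sigma_w^2\min\{\gamma,25B\}\,I$ for all $t$.*

The upper bound in (3) follows by using $2n$ when $\gamma\le B$, and the inequality $(1+7z)^2\le50(1+z^2)$ when $\gamma>B$.

The covariance bound $\gamma\sigma_w^2I$ is the one found in [1]. The bound $25B\sigma_w^2I$ has a further consequence. Replacing $x$ by $\lambda x$ at fixed gains amounts to replacing $\gamma$ by $\lambda^2\gamma$ and $w$ by $w/\lambda$, so the covariance is at most $25B\sigma_w^2\lambda^{-2}I$. For band-limited regressors of constant norm, this proves the decrease with signal magnitude that [1] predicted by an approximate analysis.

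## 3 Lower-Bound Analysis

We first explain why unit gain is a natural restriction here. The Lyapunov function of [1] establishes it, just as (6) does, for all the matrix gains admitted there.

It also covers tuners of higher order. Following Landau [4], replace the integrator by a scalar, strictly proper, real rational transfer function $G$:
$$\bar p=G(s)\bigl[x(y-\hat y)\bigr],\qquad \hat y=x^\top\bar p .$$
Tuner (4) is the case $G=\gamma/s+\gamma/(s+2B)$. If $G$ is positive real, then $\int_0^L\hat y(y-\hat y)\ge0$ and the tuner has unit gain.

If $G$ is not positive real, there is a point $s_0=\alpha+i\omega$ with $\alpha>0$ and $\operatorname{Re}G(s_0)<0$. For $n\ge2$, identify a coordinate plane with $\mathbb C$ and take $x=\lambda e^{i\omega t}$, where $\lambda^2=-1/\operatorname{Re}G(s_0)$. Then $\bar p=\lambda G(s_0)e^{s_0t}$ has $\hat y=-e^{\alpha t}$, and is an unbounded solution with $y=0$. So for $n\geq2$, every tuner of this form that keeps the estimate bounded for regressors of all amplitudes has unit gain.

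**All Linear Tuners:** Put $U(t)=\int_0^t|g(t,\tau)|^2d\tau$ and $H(t)=\int_0^tk(t,s)^2ds$. We have $|g(t,t)|=1$ and $|\partial_\tau g|=|k|$, so
$$1-|g(t,\tau)|^2\le2\sqrt{U(t)H(t)} .$$
Averaging over $\tau\in[0,t]$ gives $1-U(t)/t\le2\sqrt{U(t)H(t)}$. Integrate over $t\in[L_0,L]$ and divide by $L$:
$$1-\frac{L_0}L-\frac{\mathcal T_L}{L_0}\le2\sqrt{\mathcal T_L\mathcal S_L}.$$
Letting $L\to\infty$ and then $L_0\to\infty$, we find
$$4\,\mathcal T\mathcal S\ge1. \tag{10}$$
By Theorem 1, the accelerating tuner approaches equality as $\gamma/(nB)\to\infty$. It remains to show that no unit-gain tuner gets close to equality much sooner.

**A Matrix Inequality:** Let $K$ be a real, strictly lower triangular matrix with operator norm $\|K\|\le1$, and let $X\ne0$ have the same number of rows. Write $\|\cdot\|_F$ for the Frobenius norm, and put $d=\|X\|_F^2/\|X\|^2$. We claim that
$$\boxed{\ \|(I-K)X\|_F^2\ \ge\ \frac{\|X\|_F^2}{20\,\bigl(1+\|K\|_F^2/d\bigr)^2}.\ } \tag{11}$$

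Set $b=\|K\|_F$, $\delta=d/(d+b^2)$ and $\rho=1-\delta$, and define
$$W=K(I-\rho K)^{-1},\qquad D=I-K^\top K,\qquad z=\|D^{1/2}W\|_F .$$
Here $0\le D\le I$. The matrix $W$ is strictly lower triangular and satisfies $W=K(I+\rho W)=K+\rho WK$. Expanding $\|K(I+\rho W)\|_F^2$ and using $\operatorname{tr}W=0$ gives
$$(1-\rho^2)\|W\|_F^2=b^2-2\rho\operatorname{tr}(DW)-\rho^2z^2 .$$
Since $\operatorname{tr}K=0$,
$$|\operatorname{tr}(DW)|=\bigl|-\operatorname{tr}(K^\top K^2)+\rho\operatorname{tr}(DWK)\bigr|\le b^2+\rho zb .$$
Together with $2zb-z^2\le b^2$, these give $(1-\rho^2)\|W\|_F^2\le(1+\rho)^2b^2$. Hence
$$\|W\|_F^2\le2b^2/\delta. \tag{12}$$

Next consider
$$F=(I-\rho K)^{-1}(I-K)=I-\delta W .$$
It is triangular with unit diagonal, so $\det F=1$. With $\psi(t)=t-1-\log t$, inequality (12) gives
$$\operatorname{tr}\psi(F^\top F)=\operatorname{tr}(F^\top F-I)=\delta^2\|W\|_F^2\le2\delta b^2\le2d .$$
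The function $\psi$ is nonnegative and lies above its tangent at $1/20$, which is $\log20-19t$. The matrix $P=XX^\top/\|X\|^2$ satisfies $0\le P\le I$ and $\operatorname{tr}P=d$. Therefore
$$2d\ge\operatorname{tr}\bigl(P\,\psi(F^\top F)\bigr)\ge d\log20-19\,\frac{\|FX\|_F^2}{\|X\|^2}.$$
As $(\log20-2)/19>1/20$, we obtain $\|FX\|_F^2\ge\|X\|_F^2/20$. Finally $\|(I-\rho K)^{-1}\|\le1/\delta$, so $\|(I-K)X\|_F\ge\delta\|FX\|_F$. This proves (11).

Inequality (11) extends to a causal Hilbert–Schmidt contraction $K$ on $\mathcal L^2$ of a bounded interval and a linear map $X:\mathbb R^n\to\mathcal L^2$. To see this, let $\Pi$ project onto step functions on a uniform partition. Then $\Pi K\Pi$ is a lower triangular contraction. Its diagonal part $\Delta$ tends to zero in Hilbert–Schmidt norm with the mesh, because $\|\Delta\|_F^2$ is at most the integral of $k^2$ over the diagonal squares. Apply (11) to $(\Pi K\Pi-\Delta)/(1+\|\Delta\|)$ and $\Pi X$, which converge to $K$ and $X$ in Hilbert–Schmidt norm.

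**Unit-Gain Tuners:** Assume the upper bound in (1), and let $T$ be a positive integer multiple of $\ell$. Let $K$ be the tuner restricted to $\mathcal L^2[\tau,\tau+T]$, and let $Xv=x^\top v$. Then
$$\|X\|_F^2=T,\qquad d\ge n/\kappa,\qquad \|K\|_F^2\le\int_\tau^{\tau+T}H,$$
and $(I-K)Xv=g(\cdot,\tau)^\top v$. So (11) gives
$$\int_\tau^{\tau+T}|g(t,\tau)|^2dt\ \ge\ \frac T{20}\Bigl(1+\frac\kappa n\int_\tau^{\tau+T}H\Bigr)^{-2}.$$

The right side is a convex, decreasing function of $\int_\tau^{\tau+T}H$, whose mean over $\tau\in[0,L-T]$ is at most $T\mathcal S_LL/(L-T)$. Average over $\tau$, apply Jensen's inequality, and let $L\to\infty$. With $r=\kappa\mathcal ST/n$, the result is
$$\mathcal T\mathcal S\ge\frac n{20\kappa}\,\frac r{(1+r)^2}.$$
By (10), $\mathcal S>0$, so we may take for $T$ the least multiple of $\ell$ with $r\ge1$. Then
$$(1+r)^2/r\le r+3\le4+\kappa\mathcal S\ell/n,$$
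and we have proved:

**Theorem 2.** *Let the regressor have unit norm. Every linear tuner satisfies $4\mathcal T\mathcal S\ge1$. If the upper bound in (1) holds, every unit-gain linear tuner also satisfies*
$$4\,\mathcal T\mathcal S\ge\frac n{5\kappa\,(4+\kappa\mathcal S\ell/n)} .$$
*In particular, if the regressor fills its band, every unit-gain linear tuner satisfies*
$$4\,\mathcal T\mathcal S\ge\max\Bigl\{1,\ \frac{nB}{20\kappa^3(B+\mathcal S)}\Bigr\}. \tag{13}$$

The lower bound in (3) follows from (13) and $\mathcal S\le\gamma$.

## 4 Tracking

Let $p$ now be a Brownian motion with $p(0)=0$ and covariance $\sigma_p^2tI$, independent of the Gaussian white noise $w$, with $\sigma_p,\sigma_w>0$. Define
$$J=\limsup_{L\to\infty}\frac1{\sigma_w\sigma_pL}\int_0^L\mathsf E\,e(t)^2\,dt,\qquad \theta=\frac{B\sigma_w}{\sigma_p}.$$
For a linear tuner, $e(t)=\int_0^tk(t,s)w(s)\,ds-\int_0^tg(t,\tau)^\top dp(\tau)$. So $J$ lies between the maximum and the sum of $\mathcal S\sigma_w/\sigma_p$ and $\mathcal T\sigma_p/\sigma_w$.

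Assume that the regressor fills its band. For a velocity tuner, (2) gives $J\ge\frac12\sqrt{n/\kappa}$. For a unit-gain linear tuner, (13) gives
$$4J^2\ge\max\Bigl\{1,\ \frac{n\theta}{20\kappa^3(\theta+J)}\Bigr\}.$$
Thus $J\ge1/2$, and either $J^2\ge n/(160\kappa^3)$ or $J^3\ge n\theta/(160\kappa^3)$, according as $J\le\theta$ or $J>\theta$.

For tuner (4) with $\gamma=\eta\,\sigma_p/\sigma_w$, Theorem 1 gives
$$J\le\eta+\frac1{4\eta}\min\bigl\{2n,\ 50(1+n\theta/\eta)\bigr\}.$$
The better of the choices $\eta=\sqrt n$ and $\eta=1+(n\theta)^{1/3}$ matches the lower bound in order.

**Nonlinear Tuners:** Let $\hat y[Y]$ be a measurable causal function of $Y(t)=\int_0^ty$. Call the tuner *nonexpansive* if its incremental gain is at most one: for every $L$ and every $f\in\mathcal L^2[0,L]$, almost surely
$$\bigl\|\hat y[Y+{\textstyle\int}f]-\hat y[Y]\bigr\|_{\mathcal L^2[0,L]}\le\|f\|_{\mathcal L^2[0,L]}. \tag{14}$$

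Suppose $J<\infty$, and let $\int_0^tk(t,s)\,dY(s)$ be the orthogonal projection of $\hat y(t)$ onto the linear functionals of $Y|_{[0,t]}$. Every linear functional of $(p,w)$ is the sum of such a functional and a centered variable independent of $Y|_{[0,t]}$. The remainder of the projection is therefore orthogonal to all of them, and the linear tuner with kernel $k$ has no larger $J$.

This linear tuner has unit gain. Indeed, the covariance operator $C$ of $y$ on $\mathcal L^2[0,t]$ is bounded and at least $\sigma_w^2I$. By the Cameron–Martin formula, adding $\varepsilon f$ to $y$ multiplies its law by
$$\exp\Bigl(\varepsilon\int_0^tC^{-1}f\,dY-\tfrac12\varepsilon^2\langle f,C^{-1}f\rangle\Bigr).$$
This density is differentiable in mean square at $\varepsilon=0$. Hence, for almost every $t$,
$$\frac d{d\varepsilon}\Big|_{0}\mathsf E\,\hat y[Y+\varepsilon{\textstyle\int}f](t)=\mathsf E\Bigl\{\hat y(t)\int_0^tC^{-1}f\,dY\Bigr\}=\int_0^tk(t,s)f(s)\,ds .$$
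By (14) and Jensen's inequality, the difference quotients have $\mathcal L^2[0,L]$ norm at most $\|f\|$. By Fatou's lemma, so does their limit. We conclude:

**Theorem 3.** *For every unit-norm regressor that fills its band, the infimum of $J$ over nonexpansive tuners, linear or not, equals*
$$\min\bigl\{\sqrt n,\ 1+(n\theta)^{1/3}\bigr\}$$
*up to factors depending only on $\kappa$. Tuner (4) with a suitable $\gamma$ attains this order, whereas every constant-gain velocity tuner has $J\ge\frac12\sqrt{n/\kappa}$.*

## 5 An Example

Let $\omega_j=(2j-n-1)B/n$ for $j=1,\dots,n$. Take as components of $x$ the signals $\sqrt{2/n}\cos\omega_jt$ and $\sqrt{2/n}\sin\omega_jt$ for the positive $\omega_j$, together with $1/\sqrt n$ if $n$ is odd. The frequencies differ by multiples of $2B/n$, so $xx^\top$ averages to $I/n$ on every interval of length $\pi n/B$. This regressor fills its band with $\kappa=1$.

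Here the best velocity tuner has $4\mathcal T\mathcal S=n$ exactly. The accelerating tuner has $4\mathcal T\mathcal S\to1$ as $\gamma\to\infty$, and by (10) no linear tuner goes lower. The supremum of the improvement factor is therefore exactly $n$. At the other end, (13) shows that for $\mathcal S\le B$ no unit-gain linear tuner gains more than a constant factor.

The same regressor shows that the gain hypothesis in Theorem 2 cannot be dropped. Write $x=e^{\Omega t}x_0$ with $\Omega$ skew-symmetric and $\|\Omega\|\le B$. In rotating coordinates, the velocity tuner with $M=\gamma I$ is time-invariant, with state matrix $A_1=-\Omega-\gamma x_0x_0^\top$. Call its prediction $\hat y_1$ and its transfer function $K_1$, and set
$$\hat y=\hat y_1+\frac\gamma{s+\gamma}(y-\hat y_1).$$
The new transfer function is $\frac s{s+\gamma}K_1+\frac\gamma{s+\gamma}$. Each term has gain at most $1$ and squared $H^2$ norm at most $\gamma/2$. So the gain is at most $2$ and $\mathcal S\le2\gamma$.

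After a jump, the error satisfies $\dot e=-\gamma e+\dot e_1$ and $e(\tau)=e_1(\tau)$, where $e_1$ is the error of $\hat y_1$. The observability Gramian of $(x_0^\top,A_1)$ is $I/(2\gamma)$. Hence the sum of $\|\dot e_1\|^2$ over orthonormal jumps is $\|A_1\|_F^2/(2\gamma)\le(nB^2+\gamma^2)/(2\gamma)$, and
$$\mathcal T\le\frac2\gamma+\frac{nB^2}{\gamma^3}.$$
At $\gamma=B\sqrt n$ this tuner has $4\mathcal T\mathcal S\le24$. By (13), any unit-gain linear tuner with $\mathcal S\le2\gamma$ has $4\mathcal T\mathcal S\ge\sqrt n/60$.

## 6 Concluding Remarks

The tuner, its modified error, its slow-variation property and its regressor-independent covariance bound come from [1]. A discrete-time version appears in [5]. Positive-real adaptation laws go back to Landau [4], and their recent descendants, the dynamic adaptation gains, have been shown to speed up transients by averaging arguments and experiments [6, 7]. High-order tuners with noise are analyzed in [8], and stability and tracking of momentum LMS in [9]. The division of tracking error into noise and lag is classical [10]. To our knowledge, neither the dimension-dependent improvement in Theorem 1 nor the matching lower bound appears in this literature.

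Unit gain is the noise part of the $H^\infty$-optimality of LMS, found by Hassibi, Sayed and Kailath [11]. Hassibi and Kailath [12] construct nonlinear filters that combine an $H^\infty$ bound with a mean-square criterion. Their bound is not an incremental one, so Theorem 3 makes no claim about those filters.

The closest relative of (11) that we know is the estimate of Davies and Simon [13]. For an $m\times m$ nilpotent contraction it gives $\|(I-K)^{-1}\|\le\cot(\pi/4m)$. Inequality (11) gives up the sharp constant, but replaces $m$ by $\|K\|_F^2$ and controls many singular values at once. The identity $\det F=1$ plays the role of Bode's sensitivity integral, whose time-varying form is studied in [14], and (12) is a matrix analogue of Littlewood's subordination inequality.

Our optimality statements concern prediction error in continuous time, with regressors that do not depend on the noise. They do not say that the parameters themselves converge faster. The constants in (3) have not been optimized, and the exact constant for $B\ll\gamma\ll nB$ remains open, even for the regressor of §5.
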